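# Mimicking Has a Critical Temperature: The Complexity of Jointly Training an Opponent Imitator and a Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that responds to a learned predictor of its opponent changes the data on which that predictor is fitted. With local observations, this feedback can prevent convergence even against a fixed opponent. We determine, up to universal constants, how much entropy regularization removes the difficulty. Let $\tau$ be the temperature, $H$ the horizon, and $\Lambda\le 2H$ a measure of how far the observations are from Markov. We prove three results: (i) for $\tau\ge C\sqrt\Lambda$, alternating imitation and response converges geometrically against every opponent; (ii) for $\tau\le c\sqrt\Lambda$, finding a consistent imitator and policy is PPAD-complete, even for one agent in a known environment; and (iii) against an unknown opponent, with two actions, the task takes $\exp(\Theta(H/(1+\tau)^2))$ episodes up to polynomial factors. The lower bounds apply to every algorithm. They also cover the classical on-policy fixed points of SARSA and Q-learning with state aggregation.

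## 1 Introduction

Predicting opponents is a natural way to guide learning in competitive games. Bui, Mai and Nguyen (2023) study the case where enemy actions are hidden and observations are local. Their IMAX-PPO algorithm trains an imitator of the enemies' next states together with the allies' policy. They show that moving the policy by $\epsilon$ in KL divergence moves the imitation objective by $O(\sqrt\epsilon)$, and conclude that the imitator stabilizes when the policy does.

This leaves open whether the two can stabilize together. A local observation does not determine the enemy's hidden state, so the correct prediction depends on the ally's earlier behavior. That behavior depends in turn on the predictions. The same circularity underlies the chattering of SARSA (Gordon 1996). Fixed points exist by Brouwer's theorem, which says nothing about the cost of reaching one.

We determine this cost. *First*, we prove geometric convergence above temperature $C\sqrt\Lambda$, with no coverage or mixing assumption and no dependence on the numbers of states, observations or actions. *Second*, we show that a single ally responding to its imitator can simulate a many-player game. Consequently the problem is PPAD-complete below temperature $c\sqrt\Lambda$.

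*Third*, we give unconditional upper and lower bounds on the number of episodes, which match up to a constant in the exponent. *Finally*, we extend the lower bounds to SARSA, to Q-learning, and to restricted actors that receive a sampled prediction as input, as in IMAX-PPO.

## 2 Related Work

**On-policy fixed points.** Existence was shown by de Farias and Van Roy (2000), Perkins and Pendrith (2002) and Meyn (2024). Convergence is known when policy improvement has a Lipschitz constant below an instance-dependent level (Perkins and Precup 2002; Zou, Xu and Liang 2019). For larger constants, Zhang, Tachet des Combes and Laroche (2023) prove convergence to a region. Gözel (2026) computes how an aliased critic displaces stationary points in a solvable control model. Our consistent pairs are also closely related to Berk–Nash equilibria (Esponda and Pouzo 2016). To our knowledge, neither the complexity of these fixed points nor the order of the critical temperature was known.

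**Performative and mean-field problems.** Contraction and PPAD-hardness results exist for performative prediction (Perdomo et al. 2020; Anagnostides et al. 2026) and mean-field games (Cui and Koeppl 2021; Yardim, Goldman and He 2024). There the environment responds directly to a deployed model or a population distribution. Here it is one fixed POMDP that resets after each episode.

**Techniques.** The map in Lemma 9 is a finite version of a construction of Lin and Sternfeld (1985). Hiding a long path goes back to Hirsch, Papadimitriou and Vavasis (1989), and encoding its vertices by well-separated strings to Rubinstein (2016). We use the random zero-chain argument of Carmon et al. (2020). The convergence proof combines a martingale estimate of BMO type with contraction by Hellinger diameter (see Ordentlich and Polyanskiy 2022). Our sample upper bounds use trajectory reuse (Kearns, Mansour and Ng 1999) and Bayesian aggregation.

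## 3 Competitive POMDP Setting

One ally plays a fixed enemy, whose policy and hidden memory we absorb into the environment. An episode is $o_1,a_1,\dots,o_H,a_H,o_{H+1}$, with observations in a finite set $\mathcal O$ and $A$ available actions. The ally earns $1$ if $o_{H+1}=\mathsf{win}$ and $0$ otherwise. An *enemy* specifies the law of $o_1$ and kernels $K_h(o'\mid z,a)$, where $z=(o_1,a_1,\dots,o_h)$.

A *policy* has the form $\pi_h(a\mid o)$ and an *imitator* has the form $M_h(o'\mid o,a)$. Under $\pi$, let $d_h^\pi$ be the law of $o_h$, and let $b_h^\pi(\cdot\mid o)$ be the law of $z$ given $o_h=o$. The *exact imitator* is
$$M_h^\pi(\cdot\mid o,a)=\sum_z b_h^\pi(z\mid o)\,K_h(\cdot\mid z,a),$$
with a fixed default at unvisited observations. For a policy of full support, this is the population maximum-likelihood predictor.

Write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Let $\eta_h$ be the largest value of $\mathrm{Hel}(K_h(\cdot\mid z,a),K_h(\cdot\mid z',a))$ over actions $a$ and possible histories $z,z'$ with the same last observation. The *aliasing* of the enemy is
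$$\Lambda=\sum_{h=1}^H\eta_h^2\in[0,2H].$$

At temperature $\tau\ge0$, an imitator defines values in $[0,1]$ by $V^M_{H+1}=\mathbf 1_{\mathsf{win}}$ and
$$Q_h^M=M_hV^M_{h+1},\qquad V_h^M(o)=\max_{p}\big\{p\cdot Q^M_h(o,\cdot)-\tau\,\mathrm{KL}(p\,\|\,\mathrm{unif})\big\}.$$
Let $\mathrm{gap}^M_h(\pi,o)\ge0$ be the amount by which $\pi_h(\cdot\mid o)$ falls short of this maximum. We call $\pi$ *greedy* for $M$ if every gap is zero. For $\tau>0$ this means $\pi_h\propto e^{Q_h^M/\tau}$.

A pair $(\pi,M)$ is **$\epsilon$-consistent** if
$$\sum_{h=1}^H\mathbb E_{o\sim d_h^\pi}\Big[\max_a \mathrm{TV}\big(M_h(\cdot\mid o,a),M_h^\pi(\cdot\mid o,a)\big)+\mathrm{gap}^M_h(\pi,o)\Big]\le\epsilon .$$
We call the total of the first terms the *imitation error*. Consistency says that, on the observations the ally meets, the imitator is right and the policy has no reason to change. Throughout, $c$ and $C$ denote positive universal constants. All proofs are in the appendix.

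**Proposition 1** (existence; essentially Perkins and Pendrith 2002). *Every enemy has a $0$-consistent pair in which $\pi$ is greedy for $M$.*

## 4 Opponent Prediction under Joint Training

### 4.1 Above the Critical Temperature

The simplest joint training procedure alternates the two updates.

> **Algorithm 1.** Let $\pi^0$ be uniform. For $k=0,1,\dots$, fit $M^{\pi^k}$ and let $\pi^{k+1}$ be greedy for it.

Let $\Delta(\pi)$ be the least $\epsilon$ for which $(\pi,M^\pi)$ is $\epsilon$-consistent.

**Theorem 2.** *If $\tau>0$ and $\tau\ge C\sqrt\Lambda$, then against every enemy with aliasing $\Lambda$,*
$$\Delta(\pi^{k+1})\le \frac{C^2\Lambda}{2\tau^2}\,\Delta(\pi^k).$$
*In particular $\Delta(\pi^k)\le2^{-k}$, and the iterates converge to a $0$-consistent pair.*

Adding the prediction errors step by step would lose powers of $H$. The proof avoids this by using the bounded total variance of the value process.

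### 4.2 One Ally Can Simulate Many Players

Fix a small universal rational $\alpha\le1/100$, chosen in Appendix A.5, and put $\beta=\alpha/16$.

A *response problem* has $G$ groups of $n$ sites and a list of *rules*. Each rule has a source group, a target group and a function $F:\{\pm1\}^n\to[-1,1]^n$. Each group is the source of $d$ rules and the target of $d$ rules. A profile $x\in[-1,1]^{G\times n}$ defines independent signs $a_{u,i}$ with means $x_{u,i}$. Set
$$m_{u,i}(x)=\frac1d\sum_{\text{rules with target }u}\mathbb E\,F_i(a_{\rm source}).$$
Let $\psi(x)$ be the KL divergence of a sign with mean $x$ from a fair sign, and let
$$\ell(x,\kappa)=\max_{|x'|\le1}\{\kappa x'-\tau\psi(x')\}-\big(\kappa x-\tau\psi(x)\big).$$
The profile is a *$\delta$-solution* if, for some numbers $\beta_{u,i}\in[\beta,(1+\alpha)\beta]$, the average of $\ell(x_{u,i},\beta_{u,i}m_{u,i}(x))$ over sites is at most $\delta$.

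For example, take one rule in which $F_i$ is player $i$'s payoff advantage in a binary-action game. At $\tau=0$ the $0$-solutions are its Nash equilibria.

**Proposition 3.** *Every response problem has an enemy with two actions, horizon $3n-1$ and $2Gn+G+3$ observations, such that the policy in any $\epsilon$-consistent pair yields a $10\epsilon$-solution.*

Against this enemy every policy wins with probability $1/2$. All the incentives that keep the policy moving come from the imitator.

### 4.3 Below the Critical Temperature

**Theorem 4.** *Fix rationals $\Lambda_0>0$ and $0\le\tau\le c\sqrt{\Lambda_0}$. Given an explicit rational POMDP with aliasing at most $\Lambda_0$, and $1/\epsilon$ in unary, finding an $\epsilon$-consistent pair is PPAD-complete. Hardness holds with two actions and horizon $O(1+\Lambda_0)$, and with horizon $2$ when $\Lambda_0<6$.*

Thus, unless PPAD can be solved in polynomial time, no efficient algorithm improves the temperature range of Algorithm 1 by more than a constant factor.

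## 5 The Cost of Training Algorithms

### 5.1 Unknown Enemies

A learning algorithm may use arbitrary history-dependent actions and unlimited computation. It *succeeds* if it outputs an $\epsilon$-consistent pair with probability at least $1/2$.

**Theorem 5.** *Let $A=2$, $H\ge2$ and $\tau\ge0$.*

1. *Some algorithm succeeds against every enemy within $e^{3H/(1+\tau)^2}\,\mathrm{poly}(H,|\mathcal O|,1/\epsilon)$ episodes.*
2. *For $\epsilon=c/(1+\tau)$, any algorithm that succeeds against every enemy with $|\mathcal O|\le H+4$ needs at least $\frac12e^{cH/(1+\tau)^2}-2$ episodes.*

So at every fixed temperature, constant accuracy takes exponentially many episodes. Prior knowledge helps, but in the worst case the ally needs nearly one episode per bit of the enemy's description.

**Proposition 6.** *If the enemy belongs to a known finite class $\mathcal E$, then $\lceil8H^2A^2\log|\mathcal E|/\epsilon^2\rceil$ episodes suffice. Conversely, for $\tau\le1$ and every $N\ge2$, some class with $A=2$, $H=O(\log N)$ and $\log|\mathcal E|=O(N\log N)$ requires $N$ episodes at $\epsilon=c$.*

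### 5.2 SARSA and Q-learning

Let $\tau>0$. Given a table $Q$, let $\pi_h\propto e^{Q_h/\tau}$. Put $V_{H+1}=\mathbf 1_{\mathsf{win}}$, and let $V_h=\sum_a\pi_hQ_h$ for SARSA or $V_h=\max_aQ_h$ for Q-learning. Call $Q$ a *$\delta$-fixed point* if $|Q_h-M_h^\pi V_{h+1}|\le\delta$ at all visited observations. This is the on-policy projected Bellman equation for state aggregation, a special case of linear function approximation.

**Corollary 7.** *For either backup and every fixed $\tau>0$, finding a $\delta$-fixed point is PPAD-hard for inverse-polynomial $\delta$. For every $\tau>0$, the lower bound of Theorem 5 holds with $\delta=c/(H(1+\tau))$.*

### 5.3 Predictions as Policy Inputs

IMAX-PPO feeds a sampled prediction to the actor and trains the actor on the true return. Given the observation, that sample is independent of the history. It therefore adds nothing to an unrestricted tabular actor, although it can matter for a restricted one.

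A *copying actor* has trainable action probabilities at some observations, copies a prediction sampled from $M$ at others, and acts uniformly elsewhere. Call it *$\epsilon$-stable* with $M$ if two conditions hold. The imitation error is at most $\epsilon$. With $M$ frozen, no change of the trainable probabilities raises the true regularized return by more than $\epsilon$.

**Proposition 8.** *Every response problem has an enemy of horizon $3n$ and a class of copying actors whose $\epsilon$-stable pairs yield $10\epsilon$-solutions. Hence finding such a pair is PPAD-hard at every fixed temperature, and the episode lower bound of Theorem 5 holds for it.*

## 6 Conclusion

Joint training of an imitator and a policy has a critical temperature of order $\sqrt\Lambda$. Above it, alternation converges geometrically. Below it, reaching consistency is as hard as computing a Nash equilibrium.

These are worst-case results about convergence, and they do not bound win rates. Theorem 2 assumes exact tabular fitting, and Proposition 8 uses a restricted actor. Policies and imitators with learned recurrent memory are not covered, and the exact constant at the transition remains open.

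## Appendix A: Missing Proofs

We use three elementary facts.

First, by induction on $h$, the Markov chain driven by $(\pi,M^\pi)$ has marginals $d_h^\pi$.

Second, let $J(\pi;M)$ be the regularized return of $\pi$ in the chain $M$. For any $\pi,M,M'$, telescoping gives
$$J(\pi;M')=\mathbb EV_1^M(o_1)+\sum_h\mathbb E_{\pi,M'}\big[(M'_h-M_h)V^M_{h+1}-\mathrm{gap}_h^M(\pi,o_h)\big].\tag{1}$$
In particular $\Delta(\pi)=\max_{\pi'}J(\pi';M^\pi)-J(\pi;M^\pi)$.

Third, put $D_h^\pi(o,a,o')=d_h^\pi(o)M_h^\pi(o'\mid o,a)$. This is the law of $(o_h,o_{h+1})$ when $a$ is forced at step $h$, so it is polynomial in $\pi$. The imitation error equals
$$\sum_{h,o}\max_a\tfrac12\big\|D_h^\pi(o,a,\cdot)-d_h^\pi(o)M_h(\cdot\mid o,a)\big\|_1.\tag{2}$$

### A.1 Proof of Proposition 1

Let $\tau>0$. For a table $Q$ with entries in $[0,1]$, put $\pi_Q\propto e^{Q/\tau}$ and $\Phi(Q)=Q^{M^{\pi_Q}}$. All these policies visit the same observations, so $\Phi$ is a continuous self-map of a cube. A Brouwer fixed point gives the pair.

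For $\tau=0$, take a limit point of such pairs as $\tau\downarrow0$. The gaps and (2) are continuous in $(\tau,\pi,M)$. ∎

### A.2 Proof of Theorem 2

Let $\pi^\circ,\pi,\pi'$ be consecutive iterates. Put $M=M^{\pi^\circ}$ and $M'=M^\pi$, with values $(Q,V)$ and $(Q',V')$. For the true trajectory laws, the chain rule gives
$$\Delta(\pi^\circ)=\tau\,\mathrm{KL}(P^{\pi^\circ}\|P^\pi).$$

**Step 1: the change of the imitator.** At a visited $(h,o,a)$, let $g=\mathrm{Hel}(M,M')$. Convexity gives $g\le\eta_h$. Let $b,b'$ be the two laws of the history given $o$. Put $\bar b=(b+b')/2$, $\bar M=(M+M')/2$ and $K_z=K_h(\cdot\mid z,a)$.

For any function $f$, Cauchy–Schwarz gives $(K_zf-K_{z'}f)^2\le2\eta_h^2(K_zf^2+K_{z'}f^2)$. Hence $\mathrm{Var}_{z\sim\bar b}(K_zf)\le2\eta_h^2\bar Mf^2$. Since $\sum(b-b')^2/\bar b\le4\,\mathrm{Hel}^2(b,b')$, we obtain
$$\big((M'-M)f\big)^2\le8\eta_h^2\,\mathrm{Hel}^2(b,b')\,\bar Mf^2 .$$
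Taking $f=(M'-M)/\bar M$ yields
$$g^2\le\tfrac12\sum(M'-M)^2/\bar M\le4\eta_h^2\,\mathrm{Hel}^2(b,b').$$
Apply the triangle inequality through the hybrid law $d_h^\pi(o)b(z\mid o)$. It gives $\mathbb E_{d_h^\pi}\mathrm{Hel}^2(b,b')\le4\,\mathrm{Hel}^2(P^{\pi^\circ},P^\pi)$. Since $\mathrm{Hel}^2\le\mathrm{KL}$,
$$\Gamma:=\sum_h\mathbb E_\pi g^2\le16\Lambda\,\Delta(\pi^\circ)/\tau.\tag{3}$$

**Step 2: two processes.** Run the chain $(\pi,M')$ in half-steps $o_1,(o_1,a_1),o_2,\dots$, indexed by $t$. Let $v_t$ alternate between $V$ and $Q$, and let $u_t$ alternate between $V'-V$ and $Q'-Q$. Then $v_t\in[0,1]$, $|u_t|\le1$, and $u$ ends at $0$.

For a process $y$, write $\delta y_t=\mathbb E_ty_{t+1}-y_t$. Telescoping $y_t^2$ gives
$$\mathbb E\sum_t\mathrm{Var}_t(y_{t+1})\le\mathbb Ey_{\rm end}^2-2\,\mathbb E\sum_ty_t\,\delta y_t.\tag{4}$$
Put $\sigma_t^2=\mathrm{Var}_t(v_{t+1})$ and $\nu_t^2=\mathrm{Var}_t(u_{t+1})$.

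At a transition half-step, $\delta v_t=-\delta u_t=e_t:=(M'-M)V$. Center $V$ at $M'V$ and use the identity $M-M'=2\sqrt{M'}(\sqrt M-\sqrt{M'})+(\sqrt M-\sqrt{M'})^2$. Together with $\mathrm{TV}\le\mathrm{Hel}$, this gives
$$|e_t|\le2g\sigma_t+g^2,\qquad |e_t|\le g.\tag{5}$$

At an action half-step, set $e_t=0$. There $\delta v_t=\tau\,\mathrm{KL}(\pi\|\mathrm{unif})\ge0$, and
$$-\delta u_t=\tau\,\mathrm{KL}(\pi\|\pi')=\tau\log\mathbb E_t\exp\frac{u_{t+1}-\mathbb E_tu_{t+1}}\tau\ \ge0.\tag{6}$$

**Step 3: $|u_t|\le11\sqrt\Lambda$.** We may assume $\Lambda\le1$. Start the chain at any visited half-step, and let $X$ be the expected remaining sum of $|e_t|$.

By (4) for $v$, the expected remaining sum of $\sigma_t^2$ is at most $1+2X$. By (5) and $g\le\eta_h$,
$$X\le2\sqrt{\Lambda(1+2X)}+\Lambda.$$
This forces $X\le11$, and then $X\le11\sqrt\Lambda$. Because $u$ ends at $0$, (6) gives $u_t\ge-X$. Exchanging $(\pi,M)$ with $(\pi',M')$ gives the upper bound.

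Now take $C\ge44$, so that $|u_t|\le\tau/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, at action half-steps we have
$$|\delta u_t|\le\nu_t^2/\tau\le\nu_t.\tag{7}$$

**Step 4: the variance estimate.** Define
$$U=\mathbb E\sum\nu_t^2,\qquad Z=\mathbb E\sum u_t^2\sigma_t^2,\qquad R=\mathbb E\sum|u_te_t|.$$
By (5), $R\le2\sqrt{\Gamma Z}+\Gamma$. By (7), $\mathbb E\sum|u_t\,\delta u_t|\le U/4+R$. So (4) for $u$ gives $U\le4R$.

Next apply (4) to $y=uv$, whose drift is
$$\delta y_t=\mathrm{Cov}_t(u_{t+1},v_{t+1})+u_t\,\delta v_t+\delta u_t\,\mathbb E_tv_{t+1}.$$
The middle term contributes $-2u_t^2v_t\,\delta v_t$ to (4). This is nonpositive at action half-steps and at most $2|u_te_t|$ at the others. Therefore
$$\mathbb E\sum\mathrm{Var}_t(y_{t+1})\le2\sqrt{UZ}+U/2+4R.$$
From $u_tv_{t+1}=y_{t+1}-(u_{t+1}-u_t)v_{t+1}$ we get
$$u_t^2\sigma_t^2\le2\,\mathrm{Var}_t(y_{t+1})+2\nu_t^2+2(\delta u_t)^2.$$
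Also $\mathbb E\sum(\delta u_t)^2\le U+\Gamma$ by (5) and (7). Summing,
$$Z\le4\sqrt{UZ}+5U+8R+2\Gamma.$$
Using $4\sqrt{UZ}\le Z/2+8U$ and $U\le4R$, we obtain
$$Z\le120R+4\Gamma\le240\sqrt{\Gamma Z}+124\Gamma.$$
Hence $Z$, $R$ and $U$ are all $O(\Gamma)$. By (6), (7) and (3),
$$\Delta(\pi)\le U/\tau=O(\Lambda/\tau^2)\,\Delta(\pi^\circ).$$
This is the stated inequality for large enough $C$.

Finally, $\Delta(\pi^0)\le1$ by (1), so the Hellinger distances between successive trajectory laws are summable. Every action probability is at least $e^{-1/\tau}/A$, so visit probabilities stay bounded away from zero. The imitators and their greedy policies therefore converge, and the limit is $0$-consistent. ∎

### A.3 Proof of Proposition 3

**The enemy.** The actions are $\pm1$. The observations are $\mathsf{idle}$, $\mathsf{ask}(u)$, $\mathsf{tag}(u,i,\pm)$, $\mathsf{win}$ and $\mathsf{loss}$, and the last observation is at step $3n$. Put
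$$p=\frac1{4n},\qquad q_i=\frac p{1-p(n-i)},\qquad B_i=\prod_{j=i}^{n-1}(1-q_j)\ge\frac23 .$$
The enemy secretly draws one of three episode types.

- *Probe*, with probability $p/G$ for each site $(u,i)$. It shows $\mathsf{idle}$ before step $i$ and $\mathsf{ask}(u)$ at step $i$. It draws a sign $\sigma$ with mean $\alpha a_i$ and shows $\mathsf{tag}(u,i,\sigma)$ from step $i+1$ through step $n+2i-1$. It then shows $\mathsf{win}$ or $\mathsf{loss}$, chosen fairly, until the end.
- *Recorder*, with probability $p$, for a uniformly random rule $F$ from $w$ to $u$. It shows $\mathsf{ask}(w)$ at steps $1,\dots,n$ and stores the actions $a$. For each $i$, at step $n+2i-1$ it shows $\mathsf{tag}(u,i,\sigma)$ with a fresh fair $\sigma$. At step $n+2i$ it shows $\mathsf{win}$ with probability $\frac12+\sigma F_i(a)/(4B_i)$, and $\mathsf{loss}$ otherwise.
- *Constant*, with the remaining probability, which is at least $1/2$. It shows $\mathsf{win}$ throughout or $\mathsf{loss}$ throughout, chosen fairly.

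Given $\pi$, let $x_{u,i}$ be its mean action at $\mathsf{ask}(u)$ in step $i$.

**Values of the exact imitator.** Actions affect $M^\pi$ only at $\mathsf{ask}$ observations. A recorder's observation at step $n+2i$ is fair given its rule and stored actions, because $\sigma$ is fair. So $\mathsf{win}$ and $\mathsf{loss}$ have equal mass at that step, and recorders make up a fraction $q_i$ of each.

For $i<n$, under $M^\pi$ each of these two observations therefore persists with probability $1-q_i$. Otherwise it moves to a uniform $\mathsf{tag}(\cdot,i+1,\cdot)$. At the following step both persist surely. Hence
$$V_{n+2i}(\mathsf{win})-V_{n+2i}(\mathsf{loss})=B_i.$$

Fix a site and write $x=x_{u,i}$ and $m=m_{u,i}$. At step $n+2i-1$, recorders make up a fraction $1/(2+\sigma\alpha x)$ of the visits to $\mathsf{tag}(u,i,\sigma)$. The value of that tag is thus a term independent of $\sigma$ plus
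$$\frac{\sigma m}{4(2+\sigma\alpha x)}.$$
Half of the visits to $\mathsf{ask}(u)$ are probes, so action $a$ leads to this tag through a probe with probability $(1+\sigma\alpha a)/4$. The recorders' next observation does not depend on $a$. Summing over $\sigma$,
$$Q_i^{M^\pi}(\mathsf{ask}(u),a)=\text{const}+a\,\beta_{u,i}\,m,\qquad \beta_{u,i}=\frac\alpha{16-4\alpha^2x^2}\in[\beta,(1+\alpha)\beta].\tag{8}$$
Each site is visited with probability $1/(2nG)$. So $\Delta(\pi)$ is at least half the average of $\ell(x_{u,i},\beta_{u,i}m_{u,i})$.

**Approximate imitators.** In the chain $M^\pi$, any policy has marginals at most $4d_h^\pi$. Indeed, the masses of $\mathsf{idle}$, of each $\mathsf{ask}(u)$ and of each pair $\mathsf{tag}(u,i,\pm)$ do not depend on the policy. Under $\pi$, each tag carries at least a quarter of its pair's mass. Also $\mathsf{win}$ and $\mathsf{loss}$ each have mass at least $1/4$ at every step.

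Let $(\pi,M)$ be $\epsilon$-consistent. By (1), every $\pi'$ satisfies $J(\pi';M^\pi)\le\mathbb EV_1^M+4\epsilon$, while $J(\pi;M^\pi)\ge\mathbb EV_1^M-\epsilon$. Hence $\Delta(\pi)\le5\epsilon$, and $x$ is a $10\epsilon$-solution. ∎

### A.4 Proof of Theorem 4

**Membership.** Finding an almost-fixed point of a polynomial-time computable, polynomially Lipschitz self-map of a cube is in PPAD (Etessami and Yannakakis 2010). Apply this to the map $\Phi$ of A.1 at temperature $\tau'=\max\{\tau,\epsilon/(2HA)\}$.

A forward and a backward recursion compute $\Phi$ to any precision in polynomial time. Changing $Q$ by $\delta$ in sup norm changes each $\log b_h^{\pi_Q}(z\mid o)$ by at most $4H\delta/\tau'$, so $\Phi$ is $O(H^2/\tau')$-Lipschitz.

If $\|\Phi(Q)-Q\|_\infty\le\epsilon/(8H)$, then every gap of $(\pi_Q,M^{\pi_Q})$ at temperature $\tau$ is at most $\epsilon/(4H)+(\tau'-\tau)\log A$. The pair is therefore $3\epsilon/4$-consistent, which leaves room for rounding.

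**Hardness.** Rubinstein (2018) proves the following for some constant $\epsilon_0>0$. It is PPAD-hard to find an $\epsilon_0$-Nash equilibrium of a polymatrix game with degree at most three, two actions per player and edge payoffs in $[0,1]$.

In such a game, the advantage of $+1$ over $-1$ for player $u$ is
$$\mathrm{adv}_u=\sum_{w\sim u}\mathbb E\,\phi_{uw}(\text{action of }w),\qquad|\phi_{uw}|\le1.$$
Create one group per player. For each ordered edge from $w$ to $u$, create the rule $F_i(a)=\zeta\,\phi_{uw}(\mathrm{maj}(a))$, breaking ties toward $+1$. Add zero rules from groups to themselves so that $d=3$. If each player plays the majority of its group's signs, then $m_{u,i}=\zeta\,\mathrm{adv}_u/3$.

We choose $n$ and $\zeta$ as follows.

- If $\Lambda_0\ge6$, take $n=\lfloor\Lambda_0/6\rfloor$ and $\zeta=1$. Then $\Lambda\le2H\le\Lambda_0$.
- If $\Lambda_0<6$, take $n=1$ and a rational $\zeta$ with $\Lambda_0/12\le\zeta^2\le\Lambda_0/6$. Then $H=2$ and $\eta_1=0$. All histories ending in a tag win with probability in $[\frac12-\frac\zeta4,\frac12+\frac\zeta4]$, so $\Lambda\le\zeta^2$.

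In both cases $n\zeta^2\ge\Lambda_0/12$. Since $n$ is fixed, the enemy of A.3 is a POMDP of polynomial size.

Let $x$ be a $10\epsilon$-solution. A player with $|\mathrm{adv}_u|\le\epsilon_0$ has regret at most $\epsilon_0$. Otherwise assume, by symmetry, that $\mathrm{adv}_u>\epsilon_0$. The maximizer in $\ell$ at site $(u,i)$ is $x_i^*=\tanh z_i$ with
$$z_i\ge z:=\beta\zeta\epsilon_0/(3\tau),$$
and $x_i^*=1$ if $\tau=0$. Under $x^*$, for $\tau>0$,
$$\Pr\Big[\sum_ia_i\le0\Big]\le\prod_i\mathbb Ee^{-za_i}\le(\cosh z)^{-n}\le\frac2{nz^2}\le\frac{\epsilon_0}6,$$
provided $c$ is small enough. For $\tau=0$ this probability is zero.

Each site has $\ell\le10\epsilon nG$. Moreover, $\ell\ge\tau(x_{u,i}-x_i^*)^2/2$ if $\tau>0$, and $\ell\ge\beta\zeta\epsilon_0|x_{u,i}-x_i^*|/3$ if $\tau=0$. So some $\epsilon=\Theta(1/G)$ ensures $\sum_i|x_{u,i}-x_i^*|\le\epsilon_0/6$.

Player $u$ then uses its worse action with probability at most $\epsilon_0/3$. Since $|\mathrm{adv}_u|\le3$, its regret is at most $\epsilon_0$. ∎

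### A.5 Proof of Theorem 5

**Upper bound.** A greedy policy has mean actions satisfying $|x_h(o)|\le\rho:=\min\{1,1/(2\tau)\}$, and $\rho^2\le3/(1+\tau)^2$. Collect episodes with uniform actions. For any policy obeying this bound,
$$2\cdot\mathbf 1[o_h=o,\ a_h=a,\ o_{h+1}=o']\prod_{k<h}\big(1+a_kx_k(o_k)\big)$$
is an unbiased estimate of $D_h^\pi(o,a,o')$. Its second moment is at most $2(1+\rho^2)^H$.

Each $D_h^\pi$ is $H$-Lipschitz in $x$ for the sup norm. Apply median-of-means estimation on a grid of inverse-polynomial mesh, whose log-cardinality is polynomial. With $e^{H\rho^2}\mathrm{poly}(H,|\mathcal O|,1/\epsilon)$ episodes and probability at least $1/2$, this estimates (2) within $\epsilon/2$ for all such $\pi$ and all $M$.

Output a greedy pair whose estimated error is at most $\epsilon/2$. One exists by Proposition 1, and it is $\epsilon$-consistent.

**Lower bound.** We need a map whose approximate fixed points all lie at the end of a path.

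**Lemma 9.** *There is a universal $L$ such that, for every $N\ge2$, some map $T$ from $\mathbb R^N$ to the probability simplex has these properties.*

1. *It is $L$-Lipschitz in the sup norm.*
2. *If $\xi_t\le1/16$ for all $t\ge k$, then $T(\xi)$ is supported on $\{1,\dots,k\}$ and is unchanged when those coordinates are set to $0$.*
3. *If $\|T(\xi)-\xi\|_\infty\le1/16$, then $\xi_N>1/16$.*

*Proof.* Let $\gamma(s)$ interpolate linearly between the basis vectors $\gamma(t)=e_t$, and be constant for $s\le1$ and for $s\ge N$. Put
$$z_t=(\xi_t-\tfrac1{16})_+,\qquad y_t=\Big(z_t-\max_{|t'-t|\ge2}z_{t'}\Big)_+,$$
where an empty maximum is $0$. The vector $y$ is supported on at most two consecutive indices. So $y=r\gamma(s)$ with $r=\|y\|_1$ and $s\in[1,N]$. Define
$$T(\xi)=\begin{cases}(1-2r)e_1+2r\,\gamma(s-1),&r\le1/2,\\ \gamma\big(s+\min\{8r-5,1\}\big),&r\ge1/2.\end{cases}$$

On each cone spanned by $e_t$ and $e_{t+1}$, the gradient of $r$ in $y$ is bounded and that of $s$ is $O(1/r)$. So $T$ is uniformly Lipschitz in $y$ on these cones, and it is continuous across them. The map $\xi\mapsto y$ is piecewise linear and $2$-Lipschitz, which gives property 1. Property 2 follows from the definition.

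Suppose $\|T(\xi)-\xi\|_\infty\le1/16$. Then $\operatorname{supp}y\subseteq\operatorname{supp}z\subseteq\operatorname{supp}T(\xi)$. It follows that
$$\text{if }T(\xi)\text{ lies on }\gamma,\text{ then }y=z\text{ and }r\ge3/4.\tag{9}$$
If $r=0$, then $T(\xi)=e_1$, contradicting (9). If $0<r\le1/2$, then $\lceil s\rceil\in\operatorname{supp}y$, while $T(\xi)$ has no index above $\max\{1,\lceil s\rceil-1\}$. So $s=1$ and again $T(\xi)=e_1$.

Hence $r>1/2$, and (9) gives $T(\xi)=\gamma(s+1)$. The index $\lfloor s\rfloor\in\operatorname{supp}y$ can lie in the support of $\gamma(s+1)$ only if it equals $N$. ∎

Fix $\alpha\le\min\{1/100,\ 1/(16(5+L))\}$. Put
$$n=\lfloor(H+1)/3\rfloor,\qquad b=\beta/2,\qquad\lambda=\frac b{b+\tau},\qquad\epsilon=\frac{\alpha^4b\lambda}{20}.$$
Let $N\ge2$ satisfy
$$\log(2N)\le n\alpha^4\lambda^2/2.\tag{10}$$
Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm1\}^n$. Use one group and one rule $F$, defined by
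$$\xi_t(a)=\frac{\langle a,v_t\rangle}{n\alpha\lambda},\qquad f(a)=\sum_tT_t(\xi(a))\,v_t,\qquad F(a)=\frac{\alpha f(a)-a}2 .$$
Take the enemy of Proposition 3, repeating its last observation if needed to reach horizon $H$.

**A solution correlates with $v_N$.** Assume $|\langle v_t,v_{t'}\rangle|\le\alpha n$ for $t\ne t'$, and let $x$ be a $10\epsilon$-solution. Put
$$\bar f=\mathbb E_{a\sim x}f(a),\qquad b_i=\beta_i/2,\qquad\lambda_i=\frac{b_i}{b_i+\tau}\in[\lambda,(1+\alpha)\lambda],\qquad x_i^*=\alpha\lambda_i\bar f_i.$$
We have $s^2/2\le\psi(s)\le s^2/2+s^4$. Testing $x_i^*$ in the definition of $\ell$ gives
$$\ell_i\ge b_i(\alpha\bar f_i-x_i)(x_i^*-x_i)+\tau\psi(x_i)-\tau\psi(x_i^*)\ge(b_i+\tau/2)(x_i-x_i^*)^2-\tau(x_i^*)^4 .$$
So the average of $(x_i-x_i^*)^2$ is at most $20\epsilon\lambda/b+8\alpha^4\lambda^2=9\alpha^4\lambda^2$. Hence the average of $|x_i-\alpha\lambda\bar f_i|$ is at most $4\alpha^2\lambda$. Near-orthogonality then gives
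$$\|\xi(x)-\mathbb E\,T(\xi(a))\|_\infty\le5\alpha.$$
By the sub-Gaussian maximal inequality and (10),
$$\mathbb E\|\xi(a)-\xi(x)\|_\infty\le\frac{\sqrt{2\log(2N)/n}}{\alpha\lambda}\le\alpha.$$
Thus $\|\xi(x)-T(\xi(x))\|_\infty\le(5+L)\alpha\le1/16$, and Lemma 9 gives $\xi_N(x)>1/16$.

**Each episode reveals at most one new vector.** Consider an algorithm that uses at most $N-1$ episodes. Let $a^k$ be its first $n$ actions in episode $k$. These are chosen before anything in that episode depends on the vectors.

Define a modified experiment in which episode $k$ replaces $\xi_t$ by $0$ for $t\ge k$. By property 2, that episode uses only $v_1,\dots,v_k$. In this experiment $a^k$ is independent of $(v_t)_{t\ge k}$, and the output $x$ is independent of $v_N$. The two experiments can be coupled to agree unless $\xi_t(a^k)>1/16$ for some $t\ge k$.

By Hoeffding's inequality, each such event has probability at most $q=e^{-n\alpha^2\lambda^2/512}$ in the modified experiment. The same bound holds for the event $\xi_N(x)>1/16$. Near-orthogonality fails with probability at most $N^2q$. By (10) and $\alpha\le1/100$, we have $q\le(2N)^{-39}$.

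The probability of an $\epsilon$-consistent output is therefore at most $3N^2q<1/2$. So some fixed choice of the vectors defeats the algorithm.

Finally, take $N=\lfloor\frac12e^{n\alpha^4\lambda^2/2}\rfloor$ and use $\lambda\ge b/(1+\tau)$. If this $N$ is less than $2$, the claimed bound is negative and there is nothing to prove. ∎

### A.6 Proof of Proposition 6

Start from the uniform prior on $\mathcal E$. In episode $k$, the posterior mixture $\hat E_k$ is itself an enemy, since it can draw its component at the start of the episode. Let $(\pi^k,M^k)$ be the pair that Proposition 1 gives for $\hat E_k$. Play $\pi^k$, forcing a uniformly random action at one uniformly random step, and update the posterior.

Let $\kappa_k$ be the KL divergence between the laws of this episode under the true enemy and under $\hat E_k$. The Bayesian mixture gives every data sequence at least $1/|\mathcal E|$ times its true probability. The chain rule therefore yields $\sum_k\mathbb E\kappa_k\le\log|\mathcal E|$.

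All gaps of the pair vanish, and (2) vanishes for $\hat E_k$. By the triangle inequality and Pinsker's inequality, its true imitation error is at most
$$\sum_{h,a}\big\|D_h^{\pi^k}(\cdot,a,\cdot)-\hat D_h^{\pi^k}(\cdot,a,\cdot)\big\|_1\le HA\sqrt{2\kappa_k}.$$
After $K$ episodes, a uniformly chosen pair has expected error at most $HA\sqrt{2\log|\mathcal E|/K}$. Markov's inequality gives the upper bound.

For the converse, use A.5 with the least $n$ satisfying (10). For $\tau\le1$ we have $n=O(\log N)$, and the class has at most $2^{nN}$ members. ∎

### A.7 Proof of Corollary 7

Use the enemy of A.3. From a tag onward, the transitions of $M^\pi$ do not depend on actions. Either backup lies between $\min_aQ$ and $\max_aQ$. By backward induction, the tag values of a $\delta$-fixed point are within $H\delta$ of those computed in A.3.

The recorders' continuation cancels in the difference between the two actions. So (8) gives
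$$\tfrac12\big(Q_i(\mathsf{ask}(u),+1)-Q_i(\mathsf{ask}(u),-1)\big)=\beta_{u,i}m_{u,i}+O(H\delta).$$
The softmax policy has $\ell=0$ for the coefficient on the left, and $\ell$ is $2$-Lipschitz in its coefficient. Hence $x$ is an $O(H\delta)$-solution.

The lower bounds in A.4 and A.5 use only this property of the output. In A.4, choose $\Lambda_0\ge(\tau/c)^2$. ∎

### A.8 Proof of Proposition 8

Keep the episode types, probabilities and $\mathsf{ask}$ steps of A.3. Make the following changes, showing $\mathsf{idle}$ at all unspecified steps.

At step $n+2i-1$, the probe of site $(u,i)$ and each recorder with target $u$ show $\mathsf{report}(u)$. They then show a sign, which is fair for the probe and has mean $F_i(a)$ for a recorder.

The actor is trainable at $\mathsf{ask}$ observations. At $\mathsf{report}(u)$ it samples from $M(\cdot\mid\mathsf{report}(u),+1)$ and plays the predicted sign $\hat a$, or $+1$ if the sample is not a sign. At step $3n+1$, a probe ends in a win with probability $(1+8\beta a_i\hat a)/2$. All other episodes end fairly.

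The exact mean of the reported sign is $m_{u,i}/2$. Write $\hat m_{u,i}/2$ for the mean of $\hat a$. Each report has probability $1/(2nG)$, so imitation error at most $\epsilon$ implies that the average of $|\hat m-m|$ is at most $8\epsilon$.

With $M$ frozen, the true regularized return is
$$\text{const}+\frac1{2nG}\sum_{u,i}\big(\beta\hat m_{u,i}x_{u,i}-\tau\psi(x_{u,i})\big).$$
For an $\epsilon$-stable pair, the average of $\ell(x,\beta\hat m)$ is thus at most $2\epsilon$. The average of $\ell(x,\beta m)$ is then at most $2\epsilon+16\beta\epsilon\le10\epsilon$.

As before, each episode evaluates at most one rule, at the first $n$ actions. The arguments of A.4 and A.5 therefore apply, with $n=\lfloor H/3\rfloor$ in the latter. ∎
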